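# A Sharp Threshold and Universal Ringing in the Deconvolution of Off-Grid Peaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $\ell_1$-regularized deconvolution of Dirac peaks that lie between the nodes of a grid of width $h$. For a fixed regularization parameter $\lambda$ and a fine one-dimensional grid, such a peak is known to be reconstructed on its adjacent nodes. We find the exact range of $\lambda$ in which this is true, on Cartesian grids of any dimension: it holds if and only if $\lambda\ge\lambda_*$, where $\lambda_*$ is asymptotic to an explicit multiple of $h^2$. We then determine what happens below the threshold. For $\lambda\ll h^2$ and a wide class of radial kernels, the rescaled dual certificate converges to $\cos|y|$, and each peak is surrounded by concentric rings of false peaks with masses proportional to $(-1)^k/k^2$. This law holds on unstructured grids and with small noise. For Gaussian-like kernels it holds for any fixed configuration of signed peaks.

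## I. Introduction

### A. Off-grid peaks and discrete deconvolution

Point sources in microscopy, astronomy and spectroscopy are seen through a blurring kernel $G$. A standard model for the data is

$$f=G*\mu+n,\qquad \mu=\sum_{l=1}^L\gamma_l\delta_{\xi_l},$$

with positions $\xi_l\in\mathbb R^d$, real amplitudes $\gamma_l\neq0$ and noise $n\in L^2(\mathbb R^d)$. Given a grid $X=\{x_k\}$, one computes $\mu^h=\sum_kc_k\delta_{x_k}$ from

$$\min_{c\in\ell_1(X)}J(c)=\tfrac12\|Ac-f\|^2+\lambda\|c\|_1,\qquad Ac=\sum_kc_kG(\cdot-x_k),\tag{1}$$

where $\lambda>0$ and $\|\cdot\|$ is the $L^2$ norm. We call $x_k$ *active* if $c_k\ne0$. The positions $\xi_l$ are generally not nodes, and accurate data invite a small $\lambda$. This raises two questions.

- For which $\lambda$ are all active nodes adjacent to a true peak?
- What does the solution look like when they are not?

### B. Related works

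Our starting point is the main theorem of Koulouri, Heins and Burger [1, Theorem III.2]. It treats one noiseless peak $\gamma\delta_\xi$ on the line, with $H=G*G\in C^3$ nonnegative and $h$ small for the given $\lambda$. The solution uses only the nearest node if its distance to $\xi$ is less than $\lambda h/(2\gamma H(0))$, and it uses both neighbours if the distance is larger. For $d>1$ that paper gives formal arguments and experiments.

Duval and Peyré [2], [3] treat several peaks in one dimension under non-degeneracy conditions. They obtain at most two neighbouring nodes per peak, either for fixed $\lambda$ or, at low noise, for peaks on the grid. Flinth, de Gournay and Weiss [4] prove localization rates in any dimension for a fixed non-degenerate problem. The sensitivity of $\ell_1$ methods to off-grid positions is studied in [5]. Poon and Peyré [6] regard the off-grid Taylor remainder as a perturbation of size $O(h^2)$ in their modified Lasso. This suggests the scale $h^2$, but gives neither a necessary condition nor the solution below that scale.

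We use several existing ideas. Testing an explicit candidate against the optimality condition goes back to Fuchs [7]. Interpolating with a kernel and its gradient, and controlling mass by a quadratically decaying certificate, come from [8], [9]. The cosine and the weights $(-1)^k/k^2$ belong to the classical theory of Bernstein's inequality and the Riesz–Boas interpolation formulas [10], extended to several variables by Kamzolov [11]. To our knowledge, it has not been shown before that (1) produces them.

### C. Contributions

- **The exact range of the neighbour property (Theorem III.1).** On a fine Cartesian grid in any dimension, we characterize all $\lambda>0$ for which a single peak is reconstructed on the vertices of its cell. For $d=1$ and fixed $\lambda$ this recovers the dichotomy of [1], assuming only $H\in C^2$. It also shows that the dichotomy fails for small $\lambda$.
- **The critical scale (Theorem III.2).** We identify the limit of the dual certificate when $\lambda/h^2$ converges to a positive number.
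- **The solution below the threshold (Theorem IV.1).** We find the radii, signs and masses of the false peaks. The kernel enters only through one length scale, and no non-degeneracy of a dual certificate is assumed.

## II. The convex problem

### A. Kernel and grid

Let $G\in L^2(\mathbb R^d)$ be real and even, normalized by $\|G\|=1$. Then

$$H(x)=(G*G)(x)=\int e^{i\omega\cdot x}\rho(\omega)\,d\omega,\qquad \rho=(2\pi)^{-d}|\hat G|^2,$$

and $\rho$ is a probability density. Hence $H(0)=1$ and $\sup_{|x|\ge\delta}|H(x)|<1$ for every $\delta>0$.

If $H\in C^{2m}$ with $m\ge1$, then $\int|\omega|^{2m}\rho<\infty$. In that case the derivatives of $H$ up to order $2m$ are bounded and uniformly continuous, $\nabla^2H(0)$ is negative definite, and $q\mapsto G*q$ is bounded from $L^2$ to $C^m$. Norms in $C^m$ are uniform norms over $\mathbb R^d$. We write $D(x)=\min(1,|x|^2)$, and $C$ denotes positive constants independent of $h$.

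The grid $X$ is any locally finite set. We allow infinite grids to avoid boundary effects.

### B. Optimality conditions

The scaled residual and the dual certificate of a vector $c$ are

$$p=(f-Ac)/\lambda,\qquad \eta=G*p.$$

The optimality curve of [1] is $\eta-1$. The following facts are standard.

**Proposition II.1.** *Problem (1) has a unique solution. It has finitely many active nodes and is characterized by*

$$|\eta|\le1\text{ on }X,\qquad \eta(x_k)=\operatorname{sign}c_k\ \text{ if }c_k\neq0.\tag{2}$$

*Its residual $p$ is the projection of $f/\lambda$ onto $\mathcal K_X=\{q\in L^2:|G*q|\le1\text{ on }X\}$.*

*Proof.* Every $G*q$ vanishes at infinity, so $A$ is weak\*-to-weak continuous and the coercive functional $J$ has a minimizer. Condition (2) says $0\in\partial J(c)$. It forces finite support because $\eta$ vanishes at infinity.

All minimizers have the same $Ac$. Finitely many translates of $G$ are linearly independent, since a nonzero exponential sum cannot vanish on a set of positive measure. This gives uniqueness. Finally, for $q\in\mathcal K_X$,

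$$\langle f-\lambda p,q-p\rangle=\sum_kc_k(G*q)(x_k)-\|c\|_1\le0.\qquad\blacksquare$$

## III. Numerical solutions for a single peak

In this section $G$ is even in each variable and $f=\gamma G(\cdot-\xi)$ with $\gamma>0$. We place the origin at the centre of the cell containing the peak:

$$X=h(\mathbb Z+\tfrac12)^d,\qquad V=\{\pm h/2\}^d,\qquad \xi=\tfrac h2\theta,$$

where $\theta\in(-1,1)^d$ is fixed.

### A. Recovery on the adjacent nodes

Let $\sum_{v\in V}w_vG(\cdot-v)$ be the orthogonal projection of $G(\cdot-\xi)$ onto the span of the translates $G(\cdot-v)$, $v\in V$. By symmetry, $\kappa=\sum_{v\in V}H(v'-v)$ is the same for all $v'\in V$. Define

$$R=H(\cdot-\xi)-\sum_{v\in V}w_vH(\cdot-v),\qquad S=\frac1\kappa\sum_{v\in V}H(\cdot-v).$$

Then $R=0$ and $S=1$ on $V$. The natural candidate, supported in $V$, and its certificate are

$$\tilde c_v=\gamma w_v-\lambda/\kappa,\qquad \tilde\eta=S+\gamma R/\lambda.\tag{3}$$

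For $|s|<1$ put

$$\Psi(r,s)=\max\Big\{\frac r{1-s},\frac{-r}{1+s}\Big\},$$

so that $|s+r/\lambda|\le1$ if and only if $\lambda\ge\Psi(r,s)$. Finally, let

$$a_i=\frac{1-\theta_i^2}8,\qquad W(x)=-\sum_{i=1}^da_i\big(\partial_i^2H(x)-\partial_i^2H(0)H(x)\big).$$

**Theorem III.1.** *Let $H\in C^{2d}$. There is $h_0>0$, depending only on $H$ and $\theta$, such that for $h<h_0$ the numbers*

$$\lambda_*=\gamma\sup_{x\in X\setminus V}\Psi(R(x),S(x)),\qquad \lambda_1=\gamma\kappa\min_{v\in V}w_v$$

*are well defined and satisfy $\lambda_*<\lambda_1$, and the following hold.*

1. *For every $\lambda>0$, the solution of (1) is supported in $V$ if and only if $\lambda\ge\lambda_*$.*
2. *If $\lambda_*\le\lambda<\lambda_1$, the solution is $\tilde c$ and all $2^d$ coefficients are positive. If $\lambda\ge\lambda_1$, the solution is nonnegative and some vertex is inactive.*
3. *As $h\to0$, we have $\lambda_1\to\gamma\prod_i(1-|\theta_i|)$ and $\lambda_*\to0$. If also $H\in C^4$, then*

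$$\frac{\lambda_*}{\gamma h^2}\longrightarrow\tau_*:=\sup_{x\ne0}\Psi(W(x),H(x))\in(0,\infty).\tag{4}$$

The proof is in Appendix A. For $d=1$, the distance from $\xi$ to the nearest node is $h(1-|\theta|)/2$. Thus $\lambda\ge\lambda_1$ is the exact form of the one-node criterion in [1]. The second threshold $\lambda_*$ shows that the smallness of $h$ required there must depend on $\lambda$. Asymptotically, the precise requirement is $\tau_*\gamma h^2\le\lambda$.

### B. The critical scale

**Theorem III.2.** *Let $H\in C^4$, and let $h\to0$ with $\lambda/(\gamma h^2)\to\tau\in(0,\infty)$. Let $p_\tau$ be the projection of $-\tau^{-1}\sum_ia_i\partial_i^2G$ onto*

$$\mathcal K=\{q\in L^2:\|G*q\|_\infty\le1=(G*q)(0)\}.$$

*Then $p\to p_\tau$ in $L^2$ and $\eta\to\eta_\tau:=G*p_\tau$ in $C^2$. Moreover, $\eta_\tau=H+W/\tau$ if and only if $\tau\ge\tau_*$.*

The proof is in Appendix B. By (2), positive coefficients can accumulate only where $\eta_\tau=1$, and negative ones only where $\eta_\tau=-1$.

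## IV. Recoveries below the threshold for multiple peak signals

We now consider general grids and signals as $h\to0$. The number $L$ and the amplitudes $\gamma_l$ are fixed, while $X$, $\xi_l$, $\lambda$ and $n$ may depend on $h$.

**(A1) Grid.** Every point of $\mathbb R^d$ is within $Ch$ of $X$. Each $\xi_l$ is a convex combination $\sum_kw_{lk}x_k$ of nodes on the boundary of an open ball containing no node, and

$$M_l:=\sum_kw_{lk}(x_k-\xi_l)(x_k-\xi_l)^T\succeq C^{-1}h^2I.$$

We write $h_l^2=\operatorname{tr}M_l$.

The Delaunay cell containing $\xi_l$ always provides such a convex combination. The lower bound on $M_l$ says that the peak is off the grid in every direction. In Section III it holds with the multilinear weights, and $h_l^2=2h^2\sum_ia_i$. For $d=1$, $h_l^2$ is the product of the distances from $\xi_l$ to its two neighbours.

**(A2) Kernel.** The density $\rho$ is a nonincreasing function of $|\omega|$, written $\rho(t)$, of one of two types.

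- *Rapid decay.* It is positive and continuous, and $\rho(bt)/\rho(t)\to0$ as $t\to\infty$ for each $b>1$. Then $\beta$ is the largest solution of
$$\beta^{d+2}\rho(\beta)=\lambda/h^2.$$
- *Band limitation.* For some fixed $\beta>0$, it is positive for $t<\beta$ and zero for $t>\beta$.

**(A3) Regime.** We have

$$\lambda=o(h^2),\qquad h\beta\to0,\qquad \|n\|=o(h\beta\sqrt\lambda),\qquad \beta|\xi_l-\xi_j|\to\infty\quad(l\ne j).$$

The noise condition includes $\|n\|=O(\lambda)$. Under rapid decay $\beta\to\infty$, so the last condition holds for any fixed distinct positions. Band-limited kernels are covered in particular for $L=1$, with no lower bound on $\lambda$.

For $k=0,1,2,\dots$ define

$$\mathcal R_{lk}=\{x:\big|\beta|x-\xi_l|-k\pi\big|<\pi/2\},\qquad s_l=\operatorname{sign}\gamma_l.$$

**Theorem IV.1.** *Assume (A1)–(A3). For every $l$, the following hold as $h\to0$.*

1. *The certificate satisfies $\eta(\xi_l+y/\beta)\to s_l\cos|y|$ in $C^2$ on compact sets.*
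2. *For each fixed $k\ge1$, the active nodes in $\mathcal R_{lk}$ have sign $(-1)^ks_l$ and distance $(k\pi+o(1))/\beta$ from $\xi_l$. Their total mass is*
$$\mu^h(\mathcal R_{lk})=\gamma_lh_l^2\beta^2\Big(\frac{2(-1)^k}{\pi^2k^2}+o(1)\Big).\tag{5}$$
3. *The active nodes in $\mathcal R_{l0}$ have sign $s_l$ and lie within $O(h)$ of $\xi_l$. Their centre of mass is $\xi_l+o(h^2\beta)$, and*
$$\mu^h(\mathcal R_{l0})=\gamma_l\big(1+(\tfrac16+o(1))h_l^2\beta^2\big).\tag{6}$$

*In addition,*

$$\|c\|_1=\sum_l|\gamma_l|\big(1+\tfrac12h_l^2\beta^2\big)+o(h^2\beta^2).\tag{7}$$

*If $d=1$, the active nodes in $\mathcal R_{l0}$ are exactly the two neighbours of $\xi_l$. For fixed $k\ge1$, each half of $\mathcal R_{lk}$ contains one active node or two adjacent ones, carrying asymptotically half of (5).*

The proof is in Appendix C. Since $\frac16+\sum_{k\ge1}\frac2{\pi^2k^2}=\frac12$, the central clusters and the rings account for all the mass in (7) to order $h^2\beta^2$.

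## V. Examples and discussion

### A. The Gaussian kernel

Let $G$ be Gaussian with $H(x)=e^{-|x|^2/(2\sigma^2)}$. Then $W=-\sigma^{-4}\big(\sum_ia_ix_i^2\big)H$. The maximum of $u/(1+e^u)$ is the root $\alpha=0.2784\ldots$ of $\alpha e^{1+\alpha}=1$, attained at $u=1+\alpha$. Hence (4) reads

$$\lambda_*\sim\frac{\alpha\gamma h^2}{4\sigma^2}\max_i(1-\theta_i^2).$$

At $\tau=\tau_*$ the limiting certificate touches $-1$ at distance $\sigma\sqrt{2+2\alpha}\approx1.60\,\sigma$ from the peak.

For this kernel and $h<h_0$, *every* $\lambda<\lambda_*$ produces a negative coefficient. Indeed, the projection weights factor over the coordinates, so

$$\sum_vw_v\frac{H(x-v)}{H(x-\xi)}=\prod_i\phi_i(x_i).$$

Each $\phi_i$ is a positive combination of two exponentials and equals $1$ at $\pm h/2$. By convexity the product is at least $1$ on $X$. Thus $R\le0$ and $\tilde\eta\le1$ on $X$, and $\tilde c$ minimizes $J$ among nonnegative vectors. The true solution has a smaller value of $J$, so it is not nonnegative.

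In Theorem IV.1 we have $\beta\sim\sigma^{-1}\sqrt{2\log(h^2/\lambda)}$. The theorem covers all $\lambda=o(h^2)$ with $\log(1/\lambda)=o(h^{-2})$. It also applies to positive mixtures of two centred isotropic Gaussians, as used in [1], and to the Airy and ideal radial low-pass kernels.

### B. Discussion and future prospects

A method that reads each cluster of active nodes as a source can report false sources on noiseless data. Formula (5) gives the mass that must be discarded to prevent this. The central cluster still locates the peak far below the grid width, and (6) gives its amplitude bias.

Our solutions also solve (1) on every finite subgrid containing their active nodes. The proof of Theorem III.1 applies unchanged to a grid truncated to a fixed box around the origin, with both suprema restricted to that box. We do not claim Theorem IV.1 on a fixed bounded domain. We also leave open the distribution of mass within a ring for $d>1$, and the shape of the solution when $h\beta\not\to0$.

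## VI. Conclusions

An off-grid peak is reconstructed on the vertices of its Cartesian cell exactly when $\lambda$ is at least a computable threshold of order $h^2$. Far below that threshold, the certificate approaches the extremal function of Bernstein's inequality. The solution then consists of a central cluster and alternating rings, whose relative radii and masses are the same for all kernels and grids satisfying our assumptions.

## Appendix

### A. Proof of Theorem III.1

By scaling we take $\gamma=1$.

**Lemma A.1.** *Let $x\in X\setminus V$.*

*(a) If $u\in C^2$ vanishes on $V$, then $|u(x)|\le C\|u\|_{C^2}D(x)$.*

*(b) Let $u_h\to u$ in $C^2$, where $u_h$ has a constant value $u_h(V)$ on $V$ and $\nabla^2u(0)$ is diagonal. Then, as $h\to0$ and $x\to0$,*

$$u_h(x)-u_h(V)=\tfrac12\sum_i\partial_i^2u(0)\,(x_i^2-h^2/4)+o(|x|^2).$$

*The numbers $x_i^2-h^2/4$ are nonnegative, with sum at least $8|x|^2/(9d)$.*

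*(c) Suppose in addition that $u(0)=1$, $\nabla^2u(0)\prec0$, and $\sup_{|y|\ge\delta}|u(y)|<1$ for all $\delta>0$. Then $|u_h(x)|\le u_h(V)-C^{-1}D(x)$ for small $h$.*

*Proof.* The ball $B=\{|y|\le|x|\}$ contains $V$. If $\phi$ vanishes on $V$, Rolle's theorem gives a zero of each $\partial_i\phi$ on an edge of the cell. Integrating twice yields $|\phi(x)|\le C|x|^2\sup_B\|\nabla^2\phi\|$. This proves (a).

The same bound, applied to $\phi(y)=u_h(y)-u_h(V)-\frac12\sum_i\partial_i^2u(0)(y_i^2-h^2/4)$, proves the expansion in (b). The lower bound on the sum follows from $\max_i|x_i|\ge3h/2$. Part (c) follows from (b) near the origin and from uniform convergence elsewhere. ∎

**Step 1: the weights.** Identify $G(\cdot-x)$ isometrically with $e^{-i\omega\cdot x}\in L^2(\rho)$, and expand

$$e^{-i\omega\cdot x}=\sum_{I\subset\{1,\dots,d\}}(-i)^{|I|}e_I(x),\qquad e_I(x)=\prod_{j\in I}\sin(\omega_jx_j)\prod_{j\notin I}\cos(\omega_jx_j).$$

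Terms with different $I$ are orthogonal by parity. With $v^+=(h/2,\dots,h/2)$ and $\chi_I(v)=\prod_{j\in I}\operatorname{sign}v_j$, we have $e_I(v)=\chi_I(v)e_I(v^+)$. The vertex translates therefore span the same space as the functions $e_I(v^+)$, and

$$\sum_vw_v\chi_I(v)=\frac{\langle e_I(\xi),e_I(v^+)\rangle_\rho}{\|e_I(v^+)\|_\rho^2}\longrightarrow\prod_{j\in I}\theta_j.$$

For the limit, divide numerator and denominator by $h^{2|I|}$ and use dominated convergence. It follows that $w_v$ tends to the multilinear interpolation weight

$$w_v^0=2^{-d}\prod_j(1+\theta_j\operatorname{sign}v_j)>0.$$

Since $\kappa\to2^d$, we obtain the limit of $\lambda_1$. Also $R\to0$ and $S\to H$ in $C^2$. Lemma A.1 gives $|S|\le1-C^{-1}D$ and $|R|\le o(1)D$ on $X\setminus V$. Thus $\lambda_*$ is well defined and tends to zero.

**Step 2: the range $\lambda<\lambda_1$.** Here $\tilde c>0$ and $\tilde\eta=1$ on $V$. So $\tilde c$ is the unique minimizer among vectors supported in $V$. By (2), it solves the full problem exactly when $|S+R/\lambda|\le1$ on $X\setminus V$, that is, when $\lambda\ge\lambda_*$.

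**Step 3: the range $\lambda\ge\lambda_1$.** For $\lambda\ge1$ the solution is zero. Let $\lambda_1\le\lambda<1$. All estimates below are uniform in this range, because $\lambda_1$ stays away from zero.

Let $c$ minimize $J$ among nonnegative vectors supported in $V$. Its certificate satisfies $\eta\le1$ on $V$, with equality at active vertices. The mass $m=\sum_vc_v$ is at most $1/(2\lambda)$, and $\lambda\eta=1-m+O(h^2)$ on $V$. If $c\neq0$, this gives

$$m=1-\lambda+O(h^2).$$

If $c=0$, the same relation follows from $\eta\le1$ and $\lambda<1$. Hence $\eta\to H$ in $C^2$.

Put $\Lambda_i=-\partial_i^2H(0)>0$ and $z=(\xi-\sum_vc_vv)/\lambda$. Then $\partial_i\eta(0)=\Lambda_iz_i+o(h)$. For nodes $x\to0$,

$$\eta(x)=\text{const}-\tfrac12\sum_i\Lambda_i(x_i-z_i)^2+o(|x|^2).\tag{8}$$

Suppose $z_i\ge h/4$. By (8), $\eta$ is smaller at each vertex with $v_i=-h/2$ than at its mirror image, so these vertices are inactive. Therefore

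$$\lambda z_i=\xi_i-mh/2\le\lambda h/2+O(h^3).$$

The case $z_i\le-h/4$ is symmetric, so in all cases $|z_i|\le3h/4$ for small $h$.

Now let $x\in X\setminus V$, and let $v$ be the vertex in the same orthant. Whenever $x_i\ne v_i$,

$$(x_i-z_i)^2-(v_i-z_i)^2\ge(|x_i|-h/2)(|x_i|-h)\ge\tfrac29x_i^2.$$

By (8) there is a fixed $\delta>0$ such that $0<\eta(x)<\eta(v)\le1$ when $|x|\le\delta$. For $|x|>\delta$, uniform convergence gives $|\eta(x)|<1$. Also $\eta>0$ on $V$. Thus $c$ satisfies (2).

If all vertices were active, the equations $\eta=1$ on $V$ would force $c=\tilde c$. But $\tilde c$ has a nonpositive entry when $\lambda\ge\lambda_1$. This proves parts 1 and 2.

**Step 4: the constant.** Let $H\in C^4$, and let $r=e^{-i\omega\cdot\xi}-\sum_vw_ve^{-i\omega\cdot v}$. For $I\ne\emptyset$, the norm of the $I$-component of $r$ is at most that of

$$e_I(\xi)-\sum_vw_v^0e_I(v).$$

This function is bounded by $Ch^2|\omega|^2$. For fixed $\omega$ it is $O(h^3)$, because the second-order Taylor polynomial of $x\mapsto e_I(x)$ at zero is multilinear. Its norm is therefore $o(h^2)$.

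For $I=\emptyset$, we have $e_\emptyset(v^+)\to1$ and

$$h^{-2}\big(e_\emptyset(\xi)-e_\emptyset(v^+)\big)\to Q:=\sum_ia_i\omega_i^2$$

in $L^2(\rho)$. Consequently $h^{-2}r\to Q-\int Q\rho$. Since $R(x)=\int e^{i\omega\cdot x}r\rho$, the Cauchy–Schwarz inequality gives $h^{-2}R\to W$ in $C^2$.

As $Q$ is not constant $\rho$-almost everywhere, $W\not\equiv0$. Moreover $|W|\le CD$ and $1-|H|\ge C^{-1}D$. Hence $0<\tau_*<\infty$.

Outside any neighbourhood of zero, $\Psi(h^{-2}R,S)\to\Psi(W,H)$ uniformly. This gives $\liminf\lambda_*/h^2\ge\tau_*$. For the upper bound it remains to consider nodes $x\to0$ outside $V$. There $h^{-2}R/(1+S)\to0$, and Lemma A.1(b) gives

$$\frac{h^{-2}R(x)}{1-S(x)}\le\max_i\frac{\partial_i^2W(0)}{\Lambda_i}+o(1).$$

Each quotient on the right is the limit of $W/(1-H)$ along an axis, so it is at most $\tau_*$. This proves (4). ∎

### B. Proof of Theorem III.2

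Take $\gamma=1$ and put $g=-\sum_ia_i\partial_i^2G$. By Proposition II.1, $p$ maximizes

$$\mathcal D_h(q)=h^{-2}\big((G*q)(\xi)-1-\tfrac\lambda2\|q\|^2\big)$$

over $\mathcal K_X$. Likewise, $p_\tau$ is the unique maximizer of $\mathcal D(q)=\langle g,q\rangle-\frac\tau2\|q\|^2$ over $\mathcal K$, which is closed, convex and contains $G$.

Taylor's formula in $L^2$ gives

$$g_h:=h^{-2}\Big(G(\cdot-\xi)-\sum_vw_v^0G(\cdot-v)\Big)\to g.$$

For $q\in\mathcal K_X$,

$$\mathcal D_h(q)\le\langle g_h,q\rangle-\frac\lambda{2h^2}\|q\|^2,\tag{9}$$

with equality if $G*q=1$ on $V$.

By uniqueness, $p_\tau$ is even in each variable. For $0<s<1$, let $q_s=(1-s)p_\tau+sG$ and $u=G*q_s$. Lemma A.1(c) applies with $u_h=u$, so $q_s/u(V)\in\mathcal K_X$ for small $h$. This element gives equality in (9). Letting $h\to0$ and then $s\to0$, we find

$$\liminf\mathcal D_h(p)\ge\mathcal D(p_\tau).$$

Together with (9), this shows that $p$ is bounded. It also shows $\eta(\xi)\ge1-O(h^2)$. Since translations are continuous in $L^2$ and the grids become dense, every weak limit $\bar p$ belongs to $\mathcal K$. Now (9) gives $\mathcal D(\bar p)\ge\mathcal D(p_\tau)$, so $\bar p=p_\tau$. A second use of (9) gives $\limsup\|p\|\le\|p_\tau\|$. Hence $p\to p_\tau$ strongly, and $\eta\to\eta_\tau$ in $C^2$.

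Finally, the projection of $g/\tau$ onto the hyperplane $\{\langle G,q\rangle=1\}\supset\mathcal K$ is $G+(g-\langle g,G\rangle G)/\tau$. Its convolution with $G$ is $H+W/\tau$. It therefore belongs to $\mathcal K$ exactly when $\tau\ge\tau_*$. ∎

### C. Proof of Theorem IV.1

The *spectrum* of a function is the support of its Fourier transform. We use Bernstein's theorem [10, Ch. 11] in the following form.

> If $\phi$ is entire of exponential type at most $b$ and $|\phi|\le M$ on $\mathbb R$, then $|\phi'|\le bM$ on $\mathbb R$. If equality holds at some real point, then $\phi$ is a linear combination of $\cos bt$ and $\sin bt$.

By the Paley–Wiener–Schwartz theorem, it applies along every line to a bounded function on $\mathbb R^d$ with spectrum in $\{|\omega|\le b\}$.

**Step 0: scales and notation.** For all $0<a<1<b$,

$$\frac{\lambda}{h^2\beta^{d+2}\rho(a\beta)}\to0,\qquad \frac{h^2}{\lambda\beta^4}\int_{|\omega|>b\beta}|\omega|^6\rho\,d\omega\to0.\tag{10}$$

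This is immediate for band-limited kernels. Under rapid decay, $\rho(2t)\le2^{-d-7}\rho(t)$ for large $t$. So $t^{d+2}\rho(t)\to0$, and $\beta$ exists and tends to infinity. The two expressions in (10) equal

$$\frac{\rho(\beta)}{\rho(a\beta)}\qquad\text{and}\qquad\int_{|y|>b}|y|^6\frac{\rho(\beta|y|)}{\rho(\beta)}\,dy.$$

Both tend to zero, the second by dominated convergence with the bound $|y|^6(|y|/2)^{-d-7}$.

It suffices to prove the assertions along a subsequence of any given sequence $h\to0$. We may thus assume $h^{-2}M_l\to\bar M_l\succ0$. Set

$$\varepsilon=h\beta,\qquad\zeta_l=\beta\xi_l,\qquad E(y)=\eta(y/\beta),\qquad\Gamma_l=|\gamma_l|\operatorname{tr}\bar M_l.$$

Let $\nu$ be the image of $\mu^h$ under $x\mapsto\beta x$. Partition $\mathbb R^d$ into the Voronoi cells $U_l$ of the points $\zeta_l$. Let $\nu_l$ be $s_l\nu|_{U_l}$, translated by $-\zeta_l$. Define

$$T=\frac{\sqrt\lambda\,\|p\|}\varepsilon,\qquad Z=\varepsilon^{-2}\sum_l\int D\,d|\nu_l|.$$

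The definition of $p$ gives, for every $q\in L^2$,

$$\int G*q\;d(\mu-\mu^h)=\langle q,\lambda p-n\rangle.\tag{11}$$

**Step 1: low frequencies are reproduced.** Call $g$ *admissible* if it is a real Schwartz function whose spectrum is a compact subset of the open unit ball. We claim that for each fixed admissible $g$,

$$\int g\,d\nu_l=|\gamma_l|g(0)+o(\varepsilon^2)(1+T+Z).\tag{12}$$

Fix a radial admissible $\psi$ with $\hat\psi\ge0$ and $\psi(0)=1$. Then $\nabla^2\psi(0)$ is a negative multiple of $I$, $1-|\psi|\ge C^{-1}D$, and $1+\psi\ge C^{-1}$. Consider

$$u=g(\cdot-\zeta_l)+\sum_j(\alpha_j\psi+\alpha_j'\cdot\nabla\psi)(\cdot-\zeta_j).$$

We choose the coefficients so that $(u,\nabla u)$ equals $(g(0),\nabla g(0))$ at $\zeta_l$ and vanishes at the other $\zeta_j$. The mutual distances of the $\zeta_j$ diverge. Hence the matrix of this linear system tends to an invertible block diagonal matrix, and its right-hand side tends to zero. All coefficients are therefore $o(1)$.

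By Taylor's formula, $|u-g(\cdot-\zeta_l)|\le o(1)D(\cdot-\zeta_l)$ on $U_l$, and $|u|\le o(1)D(\cdot-\zeta_j)$ on $U_j$ for $j\ne l$. Thus

$$\int u\,d\nu=s_l\int g\,d\nu_l+o(\varepsilon^2)Z.$$

The function $u$ is bounded in $L^2$ and has spectrum in a fixed ball of radius $a<1$. Dividing by $\hat G$, we can write $u(\beta\,\cdot)=G*q$ with

$$\|q\|^2\le\frac{C}{\beta^d\rho(a\beta)}=o(\varepsilon^2/\lambda),$$

by (10). Since $\|\lambda p-n\|\le\varepsilon\sqrt\lambda\,(T+o(1))$, identity (11) proves (12).

**Step 2: an upper bound at the peaks.** Fix $b>1$. Split $E=E_{\rm lo}+E_{\rm hi}$ into the parts with frequencies $|\omega|\le b$ and $|\omega|>b$. By Cauchy–Schwarz and (10),

$$\|E_{\rm hi}\|_{C^3}^2\le C\|p\|^2\beta^{-6}\int_{|\omega|>b\beta}|\omega|^6\rho=o(1)T^2.$$

The function $E_{\rm lo}$ is bounded, and $|E|\le1$ on the $C\varepsilon$-dense set $\beta X$. Bernstein's theorem gives

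$$\|E_{\rm lo}\|_\infty\le1+o(1)T+C\varepsilon b\|E_{\rm lo}\|_\infty.$$

Absorbing the last term and applying the theorem again, we obtain, for all unit vectors $e$,

$$\|\partial_e^jE\|_\infty\le b^j+o(1)(1+T),\qquad 0\le j\le3.\tag{13}$$

Introduce

$$\Theta_l=\varepsilon^{-2}|\gamma_l|\big(s_lE(\zeta_l)-1\big),\qquad\Delta_l=\varepsilon^{-2}\big(\|\nu_l\|_{TV}-|\gamma_l|\big).$$

Because $s_lE\le1$ on $\beta X$,

$$\Theta_l\le\varepsilon^{-2}\gamma_l\Big(E(\zeta_l)-\sum_kw_{lk}E(\beta x_k)\Big)\le\tfrac12b^2\Gamma_l+o(1)(1+T).\tag{14}$$

The second inequality uses Taylor's formula, whose linear term cancels, and (13). Taking $q=p$ in (11) and using (2) gives

$$\sum_l\Theta_l=\sum_l\Delta_l+T^2+o(1)T.\tag{15}$$

**Step 3: a matching lower bound.** For admissible $g$ with $g(0)=1$, equation (12) becomes

$$\varepsilon^2\Delta_l=\int(1-g)\,d\nu_l^++\int(1+g)\,d\nu_l^-+o(\varepsilon^2)(1+T+Z).\tag{16}$$

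Take $g=\psi$ and combine this with (14) and (15):

$$T^2+C^{-1}\Big(Z+\varepsilon^{-2}\sum_l\|\nu_l^-\|_{TV}\Big)\le C+o(1)(T+Z).$$

So $T$ and $Z$ are bounded, and $\|\nu_l^-\|_{TV}=O(\varepsilon^2)$. Now apply (12) to $\psi$ and $\partial_i\psi$. For every fixed ball $B_r=\{|y|<r\}$ we get

$$|\nu_l|(B_r)=|\gamma_l|+O(\varepsilon^2),\qquad\int_{B_r}y\,d|\nu_l|=O(\varepsilon^2).\tag{17}$$

Let $z_l$ be the centre of the empty ball in (A1). Averaging over its boundary nodes shows that its squared radius is $h_l^2+|z_l-\xi_l|^2$. The radius is at most $Ch$. Since the ball contains no node, every atom $y$ of $\nu_l$ satisfies

$$|y|^2\ge\beta^2h_l^2+2\beta(z_l-\xi_l)\cdot y.$$

Integrating and using (17), we obtain

$$\liminf\varepsilon^{-2}\int_{B_r}|y|^2\,d|\nu_l|\ge\Gamma_l.\tag{18}$$

The smooth functions $\cos(t|y|)$ and $\sin(t|y|)/|y|$ have spectrum in $\{|\omega|\le t\}$, by finite propagation speed for the wave equation. Hence, for $t\ge0$, $s>0$ and $t+s\le1$, the functions

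$$\cos(t|y|)\psi(sy),\qquad y_i\frac{\sin(t|y|)}{|y|}\psi(sy)\tag{19}$$

are admissible. Insert the first into (16) and use $1\pm g\ge1-|\cos(t|y|)|$. For $r<\pi/2$, (18) gives

$$\liminf\Delta_l\ge\Gamma_l\inf_{0<|y|<r}\frac{1-\cos(t|y|)}{|y|^2}.$$

Letting $r\to0$ and $t\to1$ yields $\liminf\Delta_l\ge\Gamma_l/2$. Letting $b\to1$ in (14) yields $\limsup\Theta_l\le\Gamma_l/2$. Identity (15) now forces

$$T\to0,\qquad\Theta_l\to\Gamma_l/2,\qquad\Delta_l\to\Gamma_l/2.\tag{20}$$

The last limit proves (7).

**Step 4: the certificate and the support.** Let $E_l=s_lE(\zeta_l+\cdot)$. By (13), a subsequence converges in $C^2$ on compact sets to a function $F$. Since $b>1$ was arbitrary, $|F|\le1$ and $|\partial_e^2F|\le1$. The high-frequency parts tend to zero uniformly, so $F$ has spectrum in the closed unit ball.

Expanding the middle term of (14) to second order and using (20) gives

$$\operatorname{tr}\big(\bar M_l(I+\nabla^2F(0))\big)\le0.$$

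Here $\bar M_l\succ0$ and $I+\nabla^2F(0)\succeq0$. Hence $\nabla^2F(0)=-I$.

For a unit vector $e$, let $\phi(t)=F(te)$. Then $|\phi'|\le1$ and $\phi''(0)=-1$. The equality case of Bernstein's theorem, applied to $\phi'$, gives $\phi'=-\sin t$. Since $|\phi|\le1$, we get $\phi=\cos t$. Thus $F(y)=\cos|y|$, which is part 1. The stated signs and ring radii follow from (2).

On a small fixed ball around zero we have $\nabla^2E_l\preceq-\frac12I$, and $E_l$ attains its maximum there at a point $y^*\to0$. There is a node within $C\varepsilon$ of $y^*$, so $E_l(y^*)\le1+O(\varepsilon^2)$. Within this ball, the set $\{E_l\ge1\}$ therefore has diameter $O(\varepsilon)$. It contains the central active nodes, and it contains zero because $\Theta_l>0$. Hence those nodes are within $O(h)$ of $\xi_l$.

**Step 5: the masses.** Fix $l$ and put $B=B_{\pi/2}$. For small $h$, $\nu_l$ is nonnegative on $B$. By (17) and the bound on $Z$, we may assume

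$$\varepsilon^{-2}\Big(\nu_l(B)-|\gamma_l|,\ \int_By\,d\nu_l,\ \int_B|y|^2d\nu_l\Big)\to(m_0,\mathbf b_0,\Gamma).$$

We may also assume that $\varepsilon^{-2}\nu_l|_{\mathbb R^d\setminus B}$ converges weak\* to a finite measure $m$. By Step 4, $m$ is carried by the spheres $|y|=k\pi$, $k\ge1$. Let $m_k$ and $\mathbf b_k$ be the integrals of $1$ and $y/|y|$ against $m$ over the $k$th sphere. Both sequences are absolutely summable.

Apply (12) to the functions (19), divide by $\varepsilon^2$, and let $h\to0$. On $B$ we use second-order Taylor expansions, whose remainders contribute $O(\varepsilon^3)$ before the division. Outside $B$ we use weak\* convergence, which applies because the test functions vanish at infinity. Letting $s\to0$ afterwards gives, for $0\le t<1$,

$$m_0+\sum_{k\ge1}m_k\cos(k\pi t)=\frac\Gamma2t^2,\qquad t\mathbf b_0+\sum_{k\ge1}\mathbf b_k\sin(k\pi t)=0.$$

Letting $t\to1$ in the second identity shows $\mathbf b_0=0$, and then all $\mathbf b_k=0$. Comparing the first identity with

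$$t^2=\frac13+\frac4{\pi^2}\sum_{k\ge1}\frac{(-1)^k}{k^2}\cos(k\pi t)$$

gives

$$m_0=\frac\Gamma6,\qquad m_k=\frac{2(-1)^k\Gamma}{\pi^2k^2}.$$

By (18), $\Gamma\ge\Gamma_l$. Lower semicontinuity of total variation and (20) give the reverse inequality:

$$\frac\Gamma2=m_0+\sum_{k\ge1}|m_k|\le\lim\Delta_l=\frac{\Gamma_l}2.$$

Hence $\Gamma=\Gamma_l$. No active nodes lie near the boundary of a fixed shell, so (5) and (6) follow. The identity $\mathbf b_0=0$ puts the centre of mass within $o(\varepsilon^2/\beta)=o(h^2\beta)$ of $\xi_l$.

**Step 6: one dimension.** Near zero, $E_l$ is concave and $E_l(0)>1$. By (2), no node can lie strictly between $\xi_l$ and a central active node. Both neighbours must be active, because each is at distance at least $C^{-1}h$ from $\xi_l$, whereas the centre of mass is $\xi_l+o(h)$.

Near $\pm k\pi$, the function $(-1)^kE_l$ is strictly concave, so two active nodes there cannot have a node between them. Finally, $\mathbf b_k=0$ says that the two halves have the same limiting mass $m_k/2\ne0$. ∎
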